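# Count Sketch Accuracy with O(log log n) Bits per Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a sketch is the number of its counters times their length. SALSA and its successors let counters grow on demand, but in the worst case they still spend $\Theta(w\log n)$ bits to estimate frequencies with mean square error $F_2/w$. Here $F_2$ is the second frequency moment, and $n$ bounds the stream volume and the universe size.

We show that, for streams without deletions, $O(w\log\log n+\operatorname{polylog} n)$ bits suffice, in any arrival order and including all hash seeds. Our sketch places a filter in front of a Count Sketch, and the filter identifies almost all the items it follows by $O(\log\log n)$ bits. The estimates are biased, and we prove that they must be. An unbiased sketch with the same error needs $\Omega(w\log(N/w))$ bits on insertion-only streams of volume $N$.

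## I. Introduction

Estimating item frequencies in small space is a basic task in stream processing. One row of the Count Sketch (CS) [1] with $w$ counters gives an unbiased estimate with variance at most $F_2/w$. This bound counts counters, although the resource being spent is bits.

Ben Basat, Einziger, Mitzenmacher and Vargaftik [2] addressed this with SALSA, whose short counters merge when they overflow. Their main theorem for CS states that a SALSA row is unbiased, and that its variance is at most that of a CS row of equal size whose counters are all as long as SALSA's longest. In the worst case, $M$ bits therefore guarantee a mean square error (MSE) of $O(F_2\log n/M)$. Later encodings [3], [4] pack the counters better but keep the logarithmic factor.

**Our Contributions:** We replace this factor by $\log\log n$ in the Cash Register model, for all $M$ above a fixed power of $\log n$ (Theorem V.8). We also prove that no unbiased sketch can do so (Theorem VI.2).

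| Sketch | Model | Unbiased | Bits for MSE $F_2/w$ |
|---|---|---|---|
| CS [1], SALSA CS [2] | Turnstile | yes | $O(w\log n)$ |
| CS with variable-length counters, as in [4] | Turnstile | yes | $O(w\log(2+N/w)+\log n)$ |
| **Theorem V.8** | Cash Register | no | $O(w\log\log n+\operatorname{polylog} n)$ |
| **Theorem VI.2** (any sketch) | Cash Register | yes | $\Omega(w\log(N/w))$ |

To our knowledge, this is the first bound of $o(w\log n)$ bits for arbitrary streams and polynomially large $w$. It yields an $(\epsilon,\delta)$ $L_2$ guarantee whose space is optimal up to a factor $O(\log\log n)$ once $1/\epsilon\ge\operatorname{polylog} n$. It also improves the space of BPTree [5] for $L_2$ heavy hitters in that range.

Both restrictions on our sketch are necessary: bias by Theorem VI.2, and the absence of deletions by the lower bounds of [6], [7]. Our results concern asymptotic space. We do not optimize constants or update time, and we report no experiments.

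## II. Related Work

Counter Pools [3] and Sublime [4] store the exact counters of a sketch in a variable number of bits. Sublime also grows the number of counters with the stream. An exact CS row is unbiased, so Theorem VI.2 limits every such encoding. With deletions, $L_2$ point queries need $\Omega(\epsilon^{-2}\log n)$ bits even if bias is allowed, provided $\epsilon^{-2}$ is at most a small power of $n$ [6], [7]. Without deletions, BPTree [5] finds the $L_2$ heavy hitters in $O(\epsilon^{-2}\log(1/\epsilon)\log n)$ bits.

Closest to our filter are algorithms that follow candidates by short hashes. V. Braverman, Katzman, Seidell and Vorsanger [8] use short signatures to estimate large frequency moments. M. Braverman et al. [7] detect a randomly placed "needle" with very few bits, using samples that depend on time. Velusamy and Yu [9] find $L_2$ heavy hitters in optimal space by keeping an $O(\log\log n)$-bit hash most of the time and a full identifier only rarely. We borrow these ideas. The algorithms of [7], [9] need the heavy items to be spread randomly in time, whereas we allow any order and estimate every frequency.

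We also build on Sample and Hold [10], which [11] adapts to $L_p$ heavy hitters, and on the expiry rule of Lossy Counting [12]. Filtering before sketching appears in Cold Filter [13], and rescaling all counters appears in [14].

Our lower bound uses an information measure like that of [6] and sums it over time scales, as M. Braverman and Zamir [15] do for $F_2$ estimation. At each scale it applies an inequality of Jayram [16], in the manner of [17].

## III. Preliminaries

A Cash Register stream is a fixed sequence of items from a universe $U$ of size $u$. An update of weight $v>0$ is treated as $v$ unit updates. Item $x$ has frequency $f_x$, and we write $N=\sum_x f_x$, $F_2=\sum_x f_x^2$ and $L_2=\sqrt{F_2}$. A sketch has an $(\epsilon,\delta)$ $L_2$ guarantee if $\Pr[|\hat f_x-f_x|>\epsilon L_2]\le\delta$ for each $x$.

Let $n$ be a known, sufficiently large upper bound on $u$, $N$ and $w$. Let $\lambda$ be a power of two in $[C\log n,2C\log n]$ for a large constant $C$. *With high probability* (w.h.p.) means with probability $1-n^{-\kappa}$, where $\kappa$ can be made as large as needed by increasing $C$. All our union bounds are over $n^{O(1)}$ events.

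**Count Sketch [1]:** A row has $w$ counters and pairwise independent functions $h:U\to[w]$ and $g:U\to\{\pm1\}$. An update $\langle x,v\rangle$ adds $v\,g(x)$ to counter $h(x)$. The estimate is $g(x)$ times that counter, and its MSE is at most $F_2/w$. The median of $O(\lambda)$ rows with $O(k)$ counters each has error at most $L_2/\sqrt k$ w.h.p.

**Second Moment [18]:** With $O(\lambda^2)$ bits one can maintain a value $\hat F$ that lies in $[F_2,2F_2]$ w.h.p.

**$L_2$ Sampling [19]:** With $\lambda^{O(1)}$ bits one can output a pair $(y,\tilde f)$ whose law is within total variation $n^{-\kappa}$ of one in which $y$ has probability $f_y^2/F_2$ and $\frac34f_y\le\tilde f\le\frac54f_y$.

**Limited Independence:** We use the following form of the moment bound of [20].

**Lemma III.1.** *Let $E_i$ be events and $p_i\ge0$ numbers with $\sum_ip_i\le\mu$. Suppose that $\Pr[\bigcap_{i\in I}E_i]\le\prod_{i\in I}p_i$ whenever $|I|=\lambda$. Then w.h.p. at most $2\mu+\lambda$ of the events occur.*

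*Proof.* If $X$ events occur, then $\mathbb E\binom X\lambda\le\mu^\lambda/\lambda!$. For $t=\lceil2\mu\rceil+\lambda$ we get $\Pr[X\ge t]\le\mu^\lambda/(\lambda!\binom t\lambda)\le2^{-\lambda}$. ∎

## IV. Techniques

This section describes the filter. It receives a stream with $F_2\le w\sigma^2$ and outputs a much shorter stream in which each frequency has changed by $O(\sigma)$ in mean square.

The outline is as follows. We sample occurrences at rate $1/\sigma$ and abandon a sample when its item fails to keep pace with a clock. This leaves $O(w)$ samples at any time, but storing each one would cost $\Theta(\log n)$ bits. We therefore allow an item to be sampled only near a few times chosen by its hash. The approximate time of a sample then reveals much of the item's identity, and a short fingerprint supplies the rest. Full identifiers are needed only for brief checks.

Throughout, $w\ge\lambda^6$ and $2\le\sigma\le n$ are powers of two, and
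$$P=\lambda^3,\qquad c^*=2^{10}\sigma,\qquad D=Pc^*,\qquad K=wP^8,\qquad \Delta=\max\{1,c^*/\lambda\}.$$
Every output of the filter has the form $\langle y,\Delta\rangle$.

**The Bypass:** Each update first enters a CS with $O(\lambda)$ rows of $O(w/\lambda^2)$ counters. W.h.p. its error is always at most $\sigma\lambda$. If the item's estimate is now at least $2\sigma\lambda$, the update is *diverted* to an exact counter for that item. When this counter reaches $\Delta$, it is reset and we output $\langle y,\Delta\rangle$.

Only items with $f_y\ge\sigma\lambda$ are diverted, and there are at most $w/\lambda^2$ of them. Hence the bypass takes $O(w)$ bits. Each item has at most $3\sigma\lambda$ undiverted updates. From now on an *occurrence* is an undiverted update.

**The Clock:** The clock starts at 0 and advances by *ticks*, which are executed between updates. The *timestamp* of an occurrence is the clock value when it arrives. A *step* is one update or one tick.

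A *block* is an interval $B=[ab,(a+1)b)\subseteq[0,D)$, where $a$ is an integer and $b=|B|$ is a power of two. Its *window* is $[ab,(a+2)b)$, and $B$ is *live* while the clock is in its window. Blocks form a binary tree with root $[0,D)$, and a block's window lies inside its parent's window. There are at most $\lambda$ block lengths, so at most $2\lambda$ blocks are live at once.

Let $f_y(B)$ be the number of occurrences of $y$ so far with timestamps in the window of $B$. Let $\bar f_y(B)$ be its final value. Define
$$G_B(\theta)=\sum_{y:\,f_y(B)\ge\theta}f_y(B),\qquad \Lambda_p=\sum_{B\text{ live}}G_B(|B|/p).$$
For each $p\in\{2,\,32P,\,2P^2\}$ we maintain an estimate $\hat\Lambda_p$, constructed in Lemma V.1. After each update, the clock ticks as long as $\hat\Lambda_p>pw\sigma/P$ for one of these $p$.

**Records:** Let $o$ be an occurrence of $y$. Its *count* is the number of occurrences of $y$ from $o$ onward, including $o$. Its *age* is the number of ticks since $o$. For an integer $p\ge1$, we say that $o$ *$p$-expires* at the first step at which its age equals $p$ times its count. Until then it is *$p$-alive*. A *record* for $o$ stores $y$, the timestamp, the count and the record's purpose, in $O(\lambda)$ bits.

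**Probes and Seeds:** Call the blocks of length $\sigma$ *superblocks*. There are $2^{10}P$ of them. Each superblock has its own independent, $\lambda$-wise independent hash function, which gives every item a uniform *probe* time in that superblock. An item is *eligible* for $B$ if one of its probes lies in $B$. This has probability $\min\{1,|B|/\sigma\}$, and each item is eligible for at most $2^{10}P\lambda$ blocks.

The *class* of an occurrence is defined as follows.

- If it 1-expires with count $\ell\le\sigma/2$, its class is the least power of two that is at least $\ell$.
- If its count exceeds $\sigma/2$ while it is 1-alive, its class is $\sigma$.
- If the stream ends before either happens, it has no class.

At the step when a class $c$ becomes known, the count lies in $(c/2,c]$ and the age is at most $c$.

When an occurrence $o$ of $y$ arrives, we do the following for each $c=1,2,4,\dots,\sigma$. If $y$ is eligible for the block of length $c$ containing the timestamp, we flip a coin with heads probability $1/c$. On heads we create a record, which is kept until the class of $o$ is known or its count exceeds $c$.

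If the class turns out to be $c$, then $o$ is a *seed*. We then *enroll* $y$, as defined next, in the block of length $2Pc$ containing the timestamp of $o$. That block is live, since the age is at most $c$. Every occurrence that has a class is a seed with probability exactly $1/\sigma$.

**Fingerprint Tables:** A live block of length $Pc$, for $c\in\{2,4,\dots,c^*\}$, has a table. We call $c$ the *size* of the block and set
$$\pi_c=\min\{1,\lambda/c\},\qquad h_c=\lceil c/P\rceil,\qquad \tau_c=\lceil\pi_cc/8\rceil.$$
A $2\lambda$-wise independent function gives each pair $(y,B)$ a *fingerprint* in $[K]$. Enrolling $y$ in $B$ inserts its fingerprint into the table with a zero counter, unless it is already there. An enrollment affects only later updates. Item $y$ *matches* $B$ if it is eligible for $B$ and its fingerprint is in the table.

When an occurrence of $y$ arrives, we do the following for each live block $B$ that $y$ matches. Let $c$ be the size of $B$.

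1. With probability $\pi_c$, create a record for the occurrence.
2. Discard the record if the occurrence $16P$-expires. If its count reaches $h_c$ first, the record is *confirmed* and released.
3. On confirmation, if $B$ is the root, output $\langle y,\Delta\rangle$. Note that $\Delta=1/\pi_{c^*}$.
4. On confirmation in any other block, increment the counter of the fingerprint, capped at $\tau_c$. If the counter now equals $\tau_c$, enroll $y$ in the parent of $B$.

When a block stops being live, its table and records are deleted.

## V. Filtering the Count Sketch

We first bound the filter's space, then its error, and finally attach it to a CS row. In the analysis, all coins are flipped in advance: one for each pair (occurrence, class) and one for each pair (occurrence, block).

**The Clock:** The clock must be fast enough to bound the loads $\Lambda_p$ and slow enough to stay below $D$.

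**Lemma V.1.** *The estimates $\hat\Lambda_p$ can be maintained in $\lambda^{O(1)}$ bits so that w.h.p. the clock stays below $D$ and, at every step,*
$$\Lambda_2\le4w\sigma/P,\qquad\Lambda_{32P}\le64w\sigma,\qquad\Lambda_{2P^2}\le4Pw\sigma.$$

*Proof.* When $B$ becomes live, start a fresh estimator $\hat F$ of $F=\sum_yf_y(B)^2$, and $\lambda^3$ fresh $L_2$ samplers. Given the past, the remaining stream is fixed, so their guarantees apply to each of its prefixes.

Fix $\theta>0$ and suppose $F>0$; an empty window gets the estimate 0. Map a sample $(y,\tilde f)$ to $V=(\theta/\tilde f)\,\mathbf 1[\tilde f\ge3\theta/4]\in[0,4/3]$. For a correct sample, $f_y(B)\ge\theta$ implies $V\ge\frac45\theta/f_y(B)$. Also, $V>0$ implies $f_y(B)\ge\theta/2$ and $V\le\frac43\theta/f_y(B)$. Thus
$$\frac{4\theta G_B(\theta)}{5F}-\frac1\lambda\le\mathbb EV\le\frac{4\theta G_B(\theta/2)}{3F}+\frac1\lambda.$$
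By Hoeffding's inequality, the average $\bar V$ is within $1/\lambda$ of $\mathbb EV$ w.h.p. Hence $\hat G_B(\theta)=2\hat F(\bar V+2/\lambda)/\theta$ satisfies
$$G_B(\theta)\le\hat G_B(\theta)\le6G_B(\theta/2)+\frac{16F}{\lambda\theta}.$$
Let $\hat\Lambda_p$ be the sum of $\hat G_B(|B|/p)$ over the live blocks.

We sum $\hat\Lambda_p$ over the ticks, evaluating it just before each one and stopping if the clock reaches $D$. A block is live for at most $2|B|$ ticks. The windows of one length split into two families of disjoint intervals. So, for each length, $\sum_B\bar f_y(B)\le2f_y$ and $\sum_B\bar f_y(B)^2\le2f_y^2$. With $b$ ranging over powers of two,
$$\sum_{\text{ticks}}\hat\Lambda_p\le12\sum_y2f_y\sum_{b\le2pf_y}b+\frac{32p}\lambda\cdot\lambda\cdot2F_2\le160pF_2.$$
A tick caused by $p$ contributes more than $pw\sigma/P$ to this sum. Since $F_2\le w\sigma^2$, there are at most $3\cdot160P\sigma<D$ ticks.

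Before each update, $\Lambda_p\le\hat\Lambda_p\le pw\sigma/P$. An update raises $\Lambda_p$ by at most $2\lambda\cdot3\sigma\lambda\le pw\sigma/P$, and a tick never raises it. So $\Lambda_p\le2pw\sigma/P$ at every step. ∎

The bypass and the clock use their own randomness and never read the records or tables. We fix an outcome for which their guarantees hold. All timestamps, counts, ages and classes are then deterministic.

**Lemma V.2.** *(a) Suppose all occurrences in a set $O$ belong to one item and $p$-expire. If at most $T$ ticks take place from the first of them through the last expiry, then $|O|\le T/p$.*

*(b) At every step, at most $\Lambda_{2p}$ occurrences are $p$-alive.*

*Proof.* (a) Take the first occurrence in $O$ and the stretch of steps from it to its expiry. This stretch contains exactly $p$ times as many ticks as occurrences of the item. Remove those occurrences from $O$ and repeat. The stretches are disjoint.

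(b) Let $o$ be a $p$-alive occurrence of $y$ with age $a$. Let $B$ be the shortest block of length at least $a$ containing its timestamp. Then $B$ is live and $|B|\le\max\{1,2a\}$. The count of $o$ is at least 1 and exceeds $a/p$, so $f_y(B)\ge|B|/(2p)$. Thus $o$ is counted in $G_B(|B|/(2p))$. ∎

**Space:** For a block $B$ that has a table, let
$$R_B=\{y:\ y\text{ is eligible for }B\text{ and }\bar f_y(B)\ge|B|/(2P^2)\}.$$
These sets depend only on the probes. Let $B$ have size $c$. An item with a confirmed record for $B$ is eligible and has $f_y(B)\ge h_c\ge|B|/P^2$. It therefore belongs to $R_B$ and to the corresponding set of the parent. An item enrolled in $B$ by a seed is eligible and has $f_y(B)>c/4$. Hence **$R_B$ contains every item that is enrolled in $B$ or has a confirmed record for $B$.**

Call $y$ *dirty* if, for some $B$ with $y\in R_B$, another member of $R_B$ has the same fingerprint in $B$. Otherwise $y$ is *clean*. A clean member of $R_B$ matches $B$ only if it is itself enrolled there, and no other item increments its counter.

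**Lemma V.3.** *W.h.p., every $R_B$ has at most $\rho=17wP^3$ members, of which $O(w/\lambda^2)$ are dirty.*

*Proof.* Apply the bound on $\Lambda_{2P^2}$ at the last step at which $B$ is live. It shows that at most $8P^3w\sigma/|B|$ items have $\bar f_y(B)\ge|B|/(2P^2)$. Each is eligible with probability at most $|B|/\sigma$, so Lemma III.1 gives $|R_B|\le\rho$.

Fix probes for which this holds for all blocks, and fix $B$. Call $(z,B')$ a *key* if $z\in R_{B'}$. Let $A$ be the set of keys whose item lies in $R_B$, so that $|A|\le2^{10}P\lambda\rho$. Order all keys with $A$ last. Call a key *late* if it has the same fingerprint as an earlier key of the same block.

Choose $\lambda$ keys and an earlier partner for each. The resulting equalities form a forest on at most $2\lambda$ keys, so they all hold with probability $K^{-\lambda}$. Summing over partners, the chosen keys are all late with probability at most $(\rho/K)^\lambda$. By Lemma III.1, w.h.p. the number of late keys in $A$ is
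$$O(P\lambda\rho^2/K+\lambda)=O(w/\lambda^2).$$

Consider a maximal group of two or more keys with the same block and fingerprint. Since $A$ comes last, at least half of the group's keys in $A$ are late. Every dirty member of $R_B$ has a key of $A$ in such a group, and the bound follows. ∎

**Lemma V.4.** *W.h.p., at every step, the live tables contain $O(w)$ enrollments in total and there are $O(w/\lambda)$ records. The filter uses $O(w\log\lambda)+\lambda^{O(1)}$ bits.*

*Proof.* *Enrollments.* W.h.p. the following holds for every item $y$ and every block $B$ of size $c$: if $\tau_c$ occurrences of $y$ in the window have drawn heads for $B$, then $f_y(B)\ge c/16$. This is immediate if $\pi_c=1$. Otherwise $\tau_c=\lambda/8$, while the first $c/16$ occurrences yield at most $\lambda/16$ heads in expectation, so a Chernoff bound applies.

We claim that a clean item $y$ enrolled in a live block $B$ of size $c$ has a seed with timestamp in $B$, and has $f_y(B)\ge c/32$. Both facts are clear if a seed enrolled it. Otherwise it was enrolled from a child $B'$. Being clean, it was enrolled in $B'$ and made all $\tau_{c/2}$ increments itself. So $f_y(B)\ge f_y(B')\ge c/32$, and induction gives a seed in $B'\subset B$.

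Now fix a step. The probability that one of the occurrences counted by $f_y(B)$ is a seed is at most $f_y(B)/\sigma$. These events are $\lambda$-wise independent over $y$. By Lemma III.1, at most $2G_B(|B|/(32P))/\sigma+\lambda$ clean items are enrolled in $B$. The sum over live blocks is at most $2\Lambda_{32P}/\sigma+2\lambda^2=O(w)$. Dirty items add $2\lambda\cdot O(w/\lambda^2)$.

*Seed records.* Fix a step and a class $c$. Only 1-alive occurrences with count at most $c$ can have a class-$c$ record. By Lemma V.2(b) there are at most $4w\sigma/P$ of them, and each has a record with probability $1/\sigma$. By Lemma III.1, $O(w/P+\lambda)$ items have a record.

Each item has at most $c$ such occurrences, whose coins have heads probability $1/c$. So it has $O(\lambda)$ records w.h.p. Over all classes, the total is $O(\lambda^2(w/P+\lambda))=O(w/\lambda)$.

*Table records.* Fix a step and a live block $B$ of size $c$. If $h_c=1$, records are released at once. Assume therefore that $c>P$, so that $\pi_c=\lambda/c$.

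Call an occurrence *pending* if it is $16P$-alive and its count is below $h_c$. Only pending occurrences have records for $B$. If item $y$ has $m_y$ of them, then $m_y<c/P$, and $\sum_ym_y\le64w\sigma$ by Lemma V.2(b).

The members of $R_B$ that match $B$ are enrolled or dirty, so there are $O(w)$ of them. This set does not depend on the coins for $B$. By Lemma III.1 its items have $O(w\lambda/P+\lambda)=O(w/\lambda^2)$ records.

Any other item with a record has $\bar f_y(B)<|B|/(2P^2)$. For each item $y$ satisfying this inequality, let $E_y$ be the event that all of the following hold:

- $|R_B|\le\rho$;
- $y$ is eligible for $B$;
- $y$ shares its fingerprint with a member of $R_B$;
- a pending occurrence of $y$ drew heads for $B$.

Fix probes with $|R_B|\le\rho$. Any $\lambda$ of these items lie outside $R_B$, so they all share fingerprints with members of $R_B$ with probability at most $(\rho/K)^\lambda$. Hence Lemma III.1 applies with
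$$p_y=\frac{Pc}\sigma\cdot\frac\rho K\cdot\frac{m_y\lambda}c,\qquad\sum_yp_y=O(w\lambda/P^4).$$
Each item has $O(\lambda)$ records w.h.p., because $m_y\pi_c\le1$. So $B$ has $O(w/\lambda^2)$ records in all, and the live blocks together have $O(w/\lambda)$.

*Encoding.* The records take $O(w)$ bits. A live block is identified by its length and the parity of its index. The table entries are thus $O(w)$ distinct numbers in a range of size $2\lambda K$.

We sort these numbers and store the gaps in a self-delimiting code. By concavity of the logarithm, this takes $O(w\log(\lambda K/w))=O(w\log\lambda)$ bits. Each counter is at most $\lambda$ and takes $O(\log\lambda)$ bits. The bypass takes $O(w)$ bits, and the clock and hash functions take $\lambda^{O(1)}$. ∎

**Accuracy:** Occurrences of one item share their probes, so seeds are correlated. The classes limit this correlation.

**Lemma V.5.** *A fixed set $O$ of occurrences of $x$, all of which have a class, contains no seed with probability at most $e^{-|O|/(5\sigma)}$.*

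*Proof.* An occurrence of class $\sigma$ is always eligible, so it is a seed independently with probability $1/\sigma$. Group the other occurrences by the superblock of their timestamp. Different groups use independent probes and coins. It therefore suffices to prove the bound for one group $O'$. Let $X$ be its number of seeds, so that $\mathbb EX=|O'|/\sigma$.

Take distinct $o,o'\in O'$ with classes $c\ge c'$. They can both be seeds only if the timestamp of $o'$ lies in the same length-$c$ block as that of $o$. In that case the probability is
$$\frac{c'}\sigma\cdot\frac1c\cdot\frac1{c'}=\frac1{\sigma c}.$$
For a given $o$, all such $o'$ arrive and 1-expire within a span of $2c$ ticks. By Lemma V.2(a) there are at most $2c$ of them.

Hence $\mathbb EX^2\le\mathbb EX+4|O'|/\sigma=5\,\mathbb EX$. By Cauchy–Schwarz, $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge|O'|/(5\sigma)$. ∎

Call an occurrence *good* if it never $P$-expires and its count eventually exceeds $c^*$. Every good occurrence has a class. By Lemma V.2(a), each item has at most $D/P+c^*=2c^*$ occurrences that are not good.

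**Lemma V.6.** *W.h.p., whenever a good occurrence $o$ of an item $x$ is a seed, $x$ is enrolled in the root before the count of $o$ exceeds $c^*/2$.*

*Proof.* Number the occurrences of $x$ starting from $o$ as $1,2,\dots$. Let $B_c$ be the block of size $c$ containing the timestamp of $o$. We show by induction that $x$ is enrolled in $B_c$ before occurrence $c/2+1$ arrives. The seed itself ensures this when $c$ is twice the class of $o$.

Suppose the claim holds for some $c<c^*$. As $o$ is good, its age is below $Pc$ when occurrence $c$ arrives. Thus $B_c$ is live until then, and $x$ matches it at occurrences $c/2+1,\dots,c$.

At least $c/2-c/P$ of these reach count $h_c$ by occurrence $c$. By Lemma V.2(a), at most $c/16$ of them $16P$-expire by then. This leaves a fixed set of at least $c/4$ occurrences, each of which is confirmed by occurrence $c$ if its coin for $B_c$ is heads.

If $\pi_c=1$, at least $\tau_c$ of them are confirmed. Otherwise the expected number of heads is at least $\lambda/4=2\tau_c$, so there are at least $\tau_c$ w.h.p. Other items can only increase the counter. Hence $x$ is enrolled in $B_{2c}$ before occurrence $c+1$. A union bound over $o$ and $c$ completes the proof. ∎

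**Lemma V.7.** *Let $f'$ be the frequency vector of the filter's output. There is an event $\mathcal E$, holding w.h.p., such that:*

1. *on $\mathcal E$, the space bound of Lemma V.4 holds, $\|f'\|_2=O(\sigma\sqrt w)$ and $\|f'\|_1=O(\sigma w)$;*
2. *$\mathbb E[(f'_x-f_x)^2\mathbf 1_{\mathcal E}]=O(\sigma^2)$ for every $x$.*

*Proof.* Let $\mathcal E$ be the intersection of the high-probability events above and the one in the next paragraph.

An item in the output is diverted, is enrolled in the root, or is a dirty member of the root's set $R_B$. So $f'$ has $O(w)$ nonzero entries. If $\Delta=1$, then $f'_y\le f_y$. Otherwise, Lemma III.1 applied to the root's coins gives $f'_y\le2f_y+\lambda\Delta=2f_y+c^*$ for all $y$ w.h.p. Thus $\|f'\|_2\le2L_2+O(c^*\sqrt w)=O(\sigma\sqrt w)$. The bound on $\|f'\|_1$ follows by Cauchy–Schwarz.

For the second part, let $x$ have $m\le3\sigma\lambda$ occurrences. Let $Y$ be the rank of its first good seed among its good occurrences. If there is no good seed, let $Y$ be the number of good occurrences. Lemma V.5 gives $\Pr[Y>i]\le e^{-i/(5\sigma)}$, so $\mathbb EY^2=O(\sigma^2)$. On the event of Lemma V.6, at most $Y+3c^*$ occurrences arrive before $x$ matches the root.

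Among the later occurrences, at most $D/(16P)$ ever $16P$-expire, and fewer than $h_{c^*}$ never reach count $h_{c^*}$. So the number $m'$ of occurrences that produce an output if their root coin is heads satisfies $0\le m-m'\le Y+O(\sigma)$.

The root's coins affect neither $m'$, nor $Y$, nor the event of Lemma V.6. Given all other randomness, the root outputs a total weight of $\Delta\cdot\mathrm{Bin}(m',1/\Delta)$ for $x$. This has mean $m'$ and variance $m'(\Delta-1)\le3\sigma\lambda\cdot c^*/\lambda=O(\sigma^2)$. Finally, the bypass withholds less than $\Delta$ of the diverted weight. ∎

**Count Sketch:** The filtered stream has only $O(w\lambda)$ updates, so a CS row can process it with short counters. It remains to remove the assumption that $F_2$ is known.

**Theorem V.8.** *For every $w\le n$ there is a Cash Register sketch that always uses $O(w\log\log n+\log^{O(1)}n)$ bits, including its hash functions, and satisfies*
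$$\mathbb E\big[(\hat f_x-f_x)^2\big]\le F_2/w$$
*for every stream of volume at most $n$ and every item $x$.*

*Proof.* It suffices to obtain an MSE of $O(F_2/w)$ when $w\ge\lambda^6$ is a power of two.

Maintain an estimate $\hat F$ of the second moment of the current prefix, including the arriving update. Condition on its being correct throughout. Let $\sigma\ge1$ be the least power of two for which $w\sigma^2$ is at least every estimate so far. An *epoch* is a maximal run of updates with the same $\sigma$. Its substream has second moment at most $w\sigma^2$.

If $\sigma=1$, pass the updates through unchanged and set $\Delta=1$. This epoch has volume at most $w$. In every other epoch, run a fresh filter and discard the previous one. The values $\sigma_i$ of the filtered epochs are distinct powers of two with $\sigma_i^2<8F_2/w$. Therefore
$$\sum_i\sigma_i=O\big(\sqrt{F_2/w}\big).\tag{1}$$

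Feed all outputs into one independent CS row with $w$ counters, stored in units of the current $\Delta$. When an epoch begins, round each counter toward zero to a multiple of the new $\Delta$.

Suppose that the events $\mathcal E$ of all epochs hold. By Lemma V.7, the absolute values of the counters sum to $O(w\sigma)$, which is $O(w\lambda)$ units. A self-delimiting code stores them in $O(w\log\lambda)$ bits. Together with Lemma V.4, this gives the space bound.

Let $f'$ now denote the total output. The error of the estimate for $x$ has three parts.

- The filtering error $f'_x-f_x$ has root mean square $O(\sum_i\sigma_i)$, by Lemma V.7 and Minkowski's inequality.
- The rounding error is $O(\sum_i\sigma_i)$.
- The CS error has mean square at most $\|f'\|_2^2/w$, where $\|f'\|_2\le L_2+O(\sqrt w\sum_i\sigma_i)$.

By (1), each part contributes $O(F_2/w)$.

Finally, clip all answers to $[0,n]$. If the space budget is ever exceeded or the clock reaches $D$, stop and answer 0. All failure events together add at most $n^{2-\kappa}\le F_2/w$ to the MSE of a nonempty stream. ∎

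Taking $w=4/\epsilon^2$ and the median of independent copies gives the following.

**Corollary V.9.** *For $\delta\le1/2$ and $4/\epsilon^2\le n$, an $(\epsilon,\delta)$ $L_2$ guarantee can be obtained with $O\big((\epsilon^{-2}\log\log n+\log^{O(1)}n)\log(1/\delta)\big)$ bits.*

For comparison, a standard encoding argument shows that $\Omega(\epsilon^{-2}\log(1/\delta))$ bits are necessary when $\epsilon$ and $\delta$ are small and $u\ge\epsilon^{-2}/\delta$. Insert one random item from each of $\lfloor1/(9\epsilon^2)\rfloor$ disjoint groups of size $\lfloor1/(4\delta)\rfloor$. Then $\epsilon L_2\le1/3$, so querying a whole group recovers its item with probability at least $3/4$. Fano's inequality gives the bound.

**Finding Heavy Hitters:** The filter outputs full identifiers even though it rarely stores them. It can therefore be placed in front of an $L_1$ algorithm.

**Corollary V.10.** *For $n^{-1/3}\le\epsilon\le1/2$, there is a Cash Register algorithm that uses*
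$$O\big(\epsilon^{-2}(\log n+\log(1/\epsilon)\log\log n)+\log^{O(1)}n\big)$$
*bits and, with probability at least $2/3$, lists every item with $f_x\ge\epsilon L_2$ and estimates each listed frequency within $\epsilon L_2$.*

*Proof.* Take $w=\Theta(\epsilon^{-2}+\lambda^6)$ with a large constant. Run $d=O(\log(1/\epsilon))$ independent copies of the filtering stage of Theorem V.8. W.h.p. each outputs a volume of $O(\sqrt w\,L_2)$, by Lemma V.7 and (1). This includes the unfiltered epoch, whose volume is at most $\min\{w,F_2\}$.

If $f_x\ge\epsilon L_2$, each copy outputs weight at least $f_x/2$ for $x$ with probability at least $3/4$. There are at most $\epsilon^{-2}$ such items. By Chernoff and union bounds, with probability at least $0.9$ they all receive total weight at least $d\epsilon L_2/4$.

Feed all outputs into a Misra–Gries summary [21] with $k$ entries, which retains every item holding more than a $1/(k+1)$ fraction of the volume. Some $k=O(\sqrt w/\epsilon)=O(w)$ suffices, at a cost of $O(w\log n)$ bits. Estimate the retained items with an independent instance of Corollary V.9, using $\delta=1/(10k)$. ∎

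For $\operatorname{polylog} n\le1/\epsilon\le n^{1/\log\log n}$, this is $O(\epsilon^{-2}\log n)$ bits. When $u=n$, that matches the cost of writing down the answer.

## VI. The Cost of Unbiasedness

We now show that the unbiasedness in SALSA's theorem forces long counters. The lower bound lets the sketch read the stream position and an unlimited random string $\omega$ for free.

Write $H^2(Q,Q')=\int(\sqrt Q-\sqrt{Q'})^2$. This is at most the Kullback–Leibler divergence of $Q$ from $Q'$. By Cauchy–Schwarz, every random variable $Y$ satisfies
$$(\mathbb E_QY-\mathbb E_{Q'}Y)^2\le2H^2(Q,Q')\,(\mathbb E_QY^2+\mathbb E_{Q'}Y^2).\tag{2}$$
The next lemma is due to Jayram [16]. We include its short proof.

**Lemma VI.1.** *Let $t$ be a power of two. Let $Q_A$, for $A\subseteq[t]$, be densities with $Q_AQ_{A'}=Q_\emptyset Q_{A\cup A'}$ for all disjoint $A,A'$. Then*
$$H^2(Q_{[t]},Q_\emptyset)\le4\sum_{i\le t}H^2(Q_{\{i\}},Q_\emptyset).$$

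*Proof.* The hypothesis gives $H^2(Q_A,Q_{A'})=H^2(Q_{A\cup A'},Q_\emptyset)$ for disjoint sets. Any vectors $v_0,\dots,v_m$ satisfy
$$\sum_{1\le i<j\le m}\|v_i-v_j\|^2\le m\sum_{i=1}^m\|v_i-v_0\|^2.$$
Apply this to $v_0=\sqrt{Q_\emptyset}$ and $v_i=\sqrt{Q_{A_i}}$, for an even number $m$ of disjoint sets $A_i$.

A random perfect matching contains each pair with probability $1/(m-1)$. So we can merge the sets in pairs while multiplying $\sum_iH^2(Q_{A_i},Q_\emptyset)$ by at most $m/(m-1)$. Starting from singletons, the total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

**Theorem VI.2.** *Let $u\ge N$, $w\ge1$ and $\beta\ge0$, with $N/(w(1+\beta)^2)$ above a sufficiently large constant. Suppose an $M$-bit sketch satisfies*
$$|\mathbb E\hat f_x-f_x|\le\beta\qquad\text{and}\qquad\operatorname{Var}[\hat f_x]\le F_2/w$$
*for every $x$ and every stream of at most $N$ unit insertions. Then*
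$$M=\Omega\Big(w\log\frac N{w(1+\beta)^2}\Big).$$

*Proof.* We may assume that $N$ is a power of two. Put $\sigma=\sqrt{N/w}$. Let $X_1,\dots,X_N$ be independent uniform items of $[N]$, and let $S_T$ be the memory after $T$ of them. Define
$$I_j(\ell)=I(X_j;S_{j+\ell}\mid X_{<j},\omega),\qquad J(\ell)=\sum_{j\le N-\ell}I_j(\ell).$$
By data processing, $J$ is nonincreasing. The chain rule gives $\sum_{j\le T}I_j(T-j)=I(X_{\le T};S_T\mid\omega)\le M$. Summing over $T$ yields
$$\sum_{\ell\ge0}J(\ell)\le NM.\tag{3}$$

Fix a power of two $t$ with $4(1+\beta)\le t\le\sigma$, and let $\ell=N/(2t)$. Cut the stream into $t$ segments of length $2\ell$. Fix an offset $a\in[\ell]$, and let $j_i=2\ell(i-1)+a$.

For $A\subseteq[t]$, draw an independent uniform $x\in[N]$ and overwrite $X_{j_i}$ with $x$ for all $i\in A$. Let $\Pi$ list the memory states at the ends of the segments. Let $Q_A$ be the law of $(x,\omega,\Pi)$.

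Given $x$ and $\omega$, the probability of $\Pi$ is a product of $t$ transition probabilities. The $i$th factor depends on $A$ only through whether $i\in A$. So Lemma VI.1 applies.

The law $Q_{\{i\}}$ is that of $(X_{j_i},\omega,\Pi)$ for the unmodified stream. The law $Q_\emptyset$ is the product of the marginals of $X_{j_i}$ and $(\omega,\Pi)$. Hence
$$H^2(Q_{\{i\}},Q_\emptyset)\le I(X_{j_i};\omega,\Pi)\le I(X_{j_i};\Pi\mid X_{<j_i},\omega)\le I_{j_i}(\ell).$$
The middle inequality holds because $X_{j_i}$ is independent of $(X_{<j_i},\omega)$. For the last one, the conditioning fixes the first $i-1$ states in $\Pi$. The remaining states are determined by $\omega$, $S_{j_i+\ell}$ and the independent later items.

Now let $Y=\hat f_x$, which is a function of $(x,\omega,\Pi)$. Its mean is at most $1+\beta$ under $Q_\emptyset$ and at least $t-\beta$ under $Q_{[t]}$. The two means thus differ by at least $t/2$.

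The unmodified frequency vector $z$ satisfies $\mathbb Ez_x^2\le2$ and $\mathbb E\|z\|_2^2\le2N$. Under either law, $f_x\le z_x+t$ and $F_2\le2\|z\|_2^2+2t^2$. Therefore
$$\mathbb EY^2\le\mathbb E\big[F_2/w+(f_x+\beta)^2\big]=O(\sigma^2).$$
By (2) and Lemma VI.1, $\sum_iI_{j_i}(\ell)=\Omega(t^2/\sigma^2)$.

Different offsets $a$ give disjoint sets of positions. Summing over them,
$$J(\ell)=\Omega(\ell t^2/\sigma^2)=\Omega(Nw/\ell).$$
Since $J$ is nonincreasing, the lags in $(\ell/2,\ell]$ contribute $\Omega(Nw)$ to (3). These ranges are disjoint for different $t$, and there are $\Omega(\log(\sigma/(1+\beta)))$ choices of $t$. The theorem follows. ∎

For $\beta=0$, the bound matches the size of a CS row with variable-length counters, apart from its hash functions. For $w\le N^{1-\Omega(1)}$, it shows that the worst-case guarantee of SALSA CS is optimal among unbiased sketches, up to a constant factor. It also shows that a sketch with variance at most $F_2/w$ and $O(w\log\log N)$ bits must have bias at least $\sqrt{N/w}/\operatorname{polylog}N$ on some stream.

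## VII. Conclusions

On insertion-only streams, the accuracy of a Count Sketch row with $w$ counters can be obtained from $O(w\log\log n+\operatorname{polylog}n)$ bits. An unbiased sketch needs $\Theta(w\log(N/w))$ bits for the same accuracy, not counting hash functions. The logarithmic counter length is thus the cost of unbiasedness or of deletions.

We do not know whether the remaining $\log\log n$ factor is necessary. It is also open whether a filter of this kind can be made fast and small enough to compete with SALSA in practice.

## References

[1] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," ICALP, 2002.

[2] R. Ben Basat, G. Einziger, M. Mitzenmacher, and S. Vargaftik, "SALSA: Self-adjusting lean streaming analytics," ICDE, 2021. arXiv:2102.12531.

[3] R. Ben Basat, G. Einziger, B. Tyah, and S. Vargaftik, "Counter Pools: Counter representation for efficient stream processing," arXiv:2502.14699, 2025.

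[4] N. Eslami, I. O. Bercea, R. Pagh, and N. Dayan, "Sublime: Sublinear error & space for unbounded skewed streams," SIGMOD, 2026. arXiv:2603.14190.

[5] V. Braverman, S. R. Chestnut, N. Ivkin, J. Nelson, Z. Wang, and D. P. Woodruff, "BPTree: An $\ell_2$ heavy hitters algorithm using constant memory," PODS, 2017.

[6] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," FOCS, 2020.

[7] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," STOC, 2024. arXiv:2403.20283.

[8] V. Braverman, J. Katzman, C. Seidell, and G. Vorsanger, "An optimal algorithm for large frequency moments using $O(n^{1-2/k})$ bits," APPROX/RANDOM, 2014.

[9] S. Velusamy and H. Yu, "Optimally detecting uniformly-distributed $\ell_2$ heavy hitters in data streams," arXiv:2509.07286, 2025.

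[10] C. Estan and G. Varghese, "New directions in traffic measurement and accounting," SIGCOMM, 2002.

[11] R. Jayaram, D. P. Woodruff, and S. Zhou, "Streaming algorithms with few state changes," PODS, 2024. arXiv:2406.06821.

[12] G. S. Manku and R. Motwani, "Approximate frequency counts over data streams," VLDB, 2002.

[13] T. Yang et al., "Fast and accurate stream processing by filtering the cold," VLDB Journal, 2019.

[14] R. Ben Basat, G. Einziger, M. Mitzenmacher, and S. Vargaftik, "Faster and more accurate measurement through additive-error counters," INFOCOM, 2020.

[15] M. Braverman and O. Zamir, "Optimality of frequency moment estimation," STOC, 2025.

[16] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," APPROX/RANDOM, 2009.

[17] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

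[18] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," JCSS, 1999.

[19] R. Jayaram and D. P. Woodruff, "Perfect $L_p$ sampling in a data stream," FOCS, 2018. arXiv:1808.05497.

[20] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," SIAM Journal on Discrete Mathematics, 1995.

[21] J. Misra and D. Gries, "Finding repeated elements," Science of Computer Programming, 1982.
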